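# One Nat per Probe: Limits of Channel Sensing over Reversible Markov Channels with an Energy Harvesting Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting (EH) transmitter with battery capacity $B$ pays at least $\mathcal E_S$ units of energy for each probe of a time-correlated channel. We determine how much channel memory can be worth to it, over all stationary reversible Markov channels that are GOOD with probability $p$. For $k\ge2$ and $p<1/2$, the supremum of the probability that the $k$-th adaptively timed probe is GOOD equals the probability that a Poisson variable with mean $\ln\frac1{2p}$ is below $k$. We use this law to bound the throughput for arbitrary energy arrivals independent of the channel. With rates $R_1<R_2$ in the BAD and GOOD states, the best number of bits per harvested packet energy is $\max\{R_1,(1-\frac{\mathcal E_S}{B}\ln\frac1p)R_2\}$, up to an error that vanishes for large batteries. For reversible Rayleigh fading observed only through pilots, the best opportunistic gain is asymptotic to $B/(4\mathcal E_S)$. For a fixed battery, $R_1=0$ and slow Bernoulli harvesting, we find the exact exponent of $\ln\frac1p$ in the best throughput as $p\to0$. The matching lower bounds use channels with widely separated time scales, a sensor that reveals the state, and slow harvesting.

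## I. Introduction

An EH transmitter should spend its energy when the channel is good. Finding out when this happens draws on the same battery. Channel memory reduces this cost, because each observation helps to decide when to make the next.

Abad, Ercetin and Gündüz [1] studied this trade-off for the two-state Gilbert-Elliott channel. They derived a threshold structure for the optimal policy and showed numerically that well-timed sensing improves the throughput. How large the improvement can be was left undetermined. With a richer channel and a better sensor, it is not clear that there is any limit. A probe may return arbitrarily many bits, and they may stay relevant for arbitrarily long.

In this work, we show that reversibility of the channel imposes a limit, and we compute it. The limit depends on the channel only through its marginal distribution. In particular, it does not depend on the number of states or on the coherence time. Let $p$ be the probability of a GOOD slot. Our results are as follows.

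*i)* We find the exact optimal success probability of $k$ probes over reversible channels (Theorem 1). About $\ln(1/p)$ probes are necessary on every such channel, and are sufficient on the best ones.

*ii)* For large batteries, we find the best long-term throughput per unit of harvested energy (Theorem 2). In effect, each battery charge must pay $\mathcal E_S\ln(1/p)$ before it can be used at the high rate.

*iii)* Suppose that BAD slots carry no data, harvesting is Bernoulli and slow, and the battery supports $K$ probes, the last with a transmission. As $p\to0$, the best throughput per energy arrival scales as $p\ln^{K}(1/p)$ if arrivals are known in advance, and as $p\ln^{K-1/2+o(1)}(1/p)$ otherwise (Theorem 3).

*iv)* For reversible Rayleigh fading observed only through pilots, the best opportunistic gain is $(1+o(1))B/(4\mathcal E_S)$ as $B/\mathcal E_S\to\infty$ (Theorem 4).

These are suprema over a class of channels, and a particular channel may fall far below them.

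### A. Related Work

Scheduling over a Gilbert-Elliott channel is studied in [2] for an EH transmitter with free channel state information, and in [3] for a transmitter whose sensing costs time but not energy. Power control from acknowledgments over a multi-state channel is treated in [4]. Like [1], these works optimize the policy for a given channel. The energy cost of channel feedback is considered in [5] for a channel without memory. Near-optimal EH power control policies are given in [6], and recently in [7] for i.i.d. fading known to the transmitter. To our knowledge, no sharp throughput limit that is uniform over the channel memory has been obtained for costly sensing.

Our converse starts from the martingale representation of reversible kernels due to Rota [8] and Starr [9], and from the Blackwell–Dubins bound on the maximum of a martingale [10]. The closest earlier result is due to Norris, Peres and Zhai [11, Proposition 1.5]. For a finite reversible chain with stationary law $\nu$, they prove
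$$\sum_y\sup_tP^t(x,y)\le 2e\max\{1,\ln(1/\nu(x))\}.$$
Up to a constant factor, this is our Theorem 1 for two probes and a single GOOD state. We need the sharp result for every number of probes, since a constant factor lost per probe would change the leading terms of Theorems 2 and 4.

The Poisson law that we obtain also governs pure adaptive search [12], an idealized optimization method. Here it appears as a converse for all sensing rules. Lemma 4 is a discrete-time, entropy counterpart of the analyticity estimate of Liskevich and Perelmuter [13].

## II. System Model

### A. Channel and energy harvesting models

The channel state $X_t$ is a stationary Markov chain on a standard Borel space, with kernel $P$ and stationary law $\nu$. We assume that it is *reversible*, i.e., $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. This class contains all two-state channels, the birth-death fading models of [14], Gauss-Markov fading with a real correlation coefficient, and independent products of these.

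We call the channel *divisible* if $P=Q^2$ for a kernel $Q$ that is reversible with respect to $\nu$. Every sampled reversible continuous-time Markov process is divisible.

A slot is GOOD if $X_t$ lies in a given set $G$, and BAD otherwise. We write
$$p=\nu(G)\in(0,1),\qquad \ell=\ln(1/p).$$

Energy $E_t\ge0$ arrives at the end of slot $t$, and whatever exceeds the battery capacity $B$ is lost. The arrival process is independent of the channel and otherwise arbitrary. Its rate $\mu=\limsup_n \frac1n\sum_{t<n}\mathbb E[E_t]$ is positive and finite. Arrivals are *Bernoulli*$(q)$ if they are i.i.d., equal to the packet energy $\mathcal E_T\le B$ with probability $q$, and zero otherwise.

### B. Transmission protocol

Let $0\le R_1<R_2$ and $\mathcal E_S=\tau\mathcal E_T$, where $0<\tau<1$. Put $\kappa=B/\mathcal E_S$. Following [1], the transmitter chooses in each slot one of the following actions, provided that its battery can pay for it.

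*i) Defer ($D$):* It spends nothing and learns nothing.

*ii) Low rate ($L$):* It spends $\mathcal E_T$, delivers $R_1$ bits, and learns nothing.

*iii) High rate ($H$):* It spends $\mathcal E_T$, delivers $R_2$ bits if the slot is GOOD and none otherwise, and receives feedback.

*iv) Sense ($O$):* It spends $\mathcal E_S$ and observes the channel. It may then spend a further $\mathcal E_T-\mathcal E_S$ to send $(1-\tau)R_1$ bits, or $(1-\tau)R_2$ bits that are delivered only if the slot is GOOD.

A slot with action $H$ or $O$ is called a *probe*. We let a probe reveal $X_t$ completely, so our upper bounds also cover noisy and quantized sensors. Policies may be randomized and may know all energy arrivals in advance. A policy that uses only past arrivals is called *causal*.

## III. Problem Formulation

The throughput $\mathcal T$ is the limit superior of the expected number of delivered bits per slot. The efficiency $\eta=\mathcal E_T\mathcal T/\mu$ is the number of bits per harvested packet energy.

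For bounded $f\ge0$, define
$$Mf=\sup_{t\ge1}P^tf,\qquad f_j=M^j\mathbf 1_G\quad(j\ge0).$$
Let $\mathcal A$ be the $\sigma$-field generated by all arrivals and the private randomness of the policy. It is independent of the channel. Extend the channel to negative times by stationarity, and let $\mathcal F_s=\mathcal A\vee\sigma(X_t:t\le s)$.

Let $\sigma_j$ be the time of the $j$-th probe after slot $s$, where $s$ is either a probe time or is determined by $\mathcal A$. Nothing about the channel is learned between probes. Hence $\sigma_1$ is $\mathcal F_s$-measurable, and $\sigma_{j+1}$ is $\mathcal F_{\sigma_j}$-measurable. Applying the Markov property $j$ times gives
$$\mathbb E[f(X_{\sigma_j})\mid\mathcal F_s]\le M^jf(X_s),\tag{1}$$
where a probe that never occurs contributes zero.

Our results are expressed through
$$\Psi_k(x)=x\sum_{j=0}^{k-1}\frac{\ln^j(1/x)}{j!}=\Pr\left[\mathrm{Poisson}(\ln\tfrac1x)<k\right]=\Pr[U_1\cdots U_k\le x],\tag{2}$$
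where $0<x\le1$ and the $U_i$ are i.i.d. uniform on $(0,1)$. We set $\Psi_k(x)=1$ for $x>1$.

## IV. The Limits of Channel Sensing

### A. The Value of a Probe

We first bound the iterates of the maximal operator for even waiting times.

**Lemma 1.** *Let $Q$ be reversible with respect to $\nu$, and let $S_Qg=\sup_{n\ge0}Q^{2n}g$. If $0\le g\le1$ and $\nu(g)\le x$, then $\nu(S_Q^{k-1}g)\le\Psi_k(x)$ for all $k\ge1$.*

*Proof.* See Appendix A. ∎

Treating even and odd waiting times separately would lose a factor of two at each probe. The next lemma shows that this factor is paid only once.

**Lemma 2.** *For every reversible channel and every $j\ge0$, we have $p\le\nu(f_j)\le\Psi_{j+1}(2p)$.*

*Proof.* See Appendix B. ∎

For the lower bounds, we use a *cascade* of $d$ independent Gilbert-Elliott components, which may be thought of as interferers with different holding times. Fix an integer $N\ge2$. In each slot, component $i$ is redrawn with probability $r_i=N^{-2(d-i+1)}$, so component 1 is the slowest. A draw is *clear* with probability $p^{1/d}$ and *blocked* otherwise. The channel is GOOD when all components are clear.

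The *search rule* waits out the slowest blocked component. It probes the channel and stops if it is GOOD. Otherwise, it finds the smallest blocked index $i$ and probes again $N/r_i$ slots later.

**Lemma 3.** *The cascade is divisible. Start the search in the stationary state, and let $N\to\infty$ and then $d\to\infty$. The number $F$ of unsuccessful probes converges in law to* $\mathrm{Poisson}(\ell)$*, even if each wait may be extended by one slot. After a successful probe, the channel stays GOOD for any fixed number of slots with probability tending to one.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *Suppose that the transmitter starts without knowledge of the channel state.*

*(a) On a reversible channel, the $k$-th probe is GOOD with probability at most $\Psi_k(2p)$.*

*(b) On a divisible channel, at least one of the first $k$ probes is GOOD with probability at most $\Psi_k(p)$.*

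*(c) The bound in (b) is the supremum over finite-state divisible channels and probing rules. For $k\ge2$ and $p<1/2$, the bound in (a) is the supremum over finite-state reversible channels and probing rules.*

*Proof.* The state at the first probe has law $\nu$. By (1), the probability in (a) is at most $\nu(f_{k-1})$, and Lemma 2 applies.

For (b), note that $S_Qf=\max\{f,Mf\}$ when $P=Q^2$. Let $u_0=\mathbf 1_G$ and $u_j=\max\{\mathbf 1_G,Mu_{j-1}\}$. By (1) and induction, $u_j(x)$ bounds the probability that a probe finding state $x$, or one of the next $j$ probes, is GOOD. Since $u_j\le S_Qu_{j-1}$, Lemma 1 gives $\nu(u_{k-1})\le\Psi_k(p)$.

Lemma 3 and (2) show that (b) is sharp. For (a), take a cascade that is clear with probability $2p$. Adjoin an independent uniform bit that flips in every slot, and call a slot GOOD if the cascade is clear and the bit is 1. This channel is reversible. The first probe reveals the bit, so all later probes can be placed where it equals 1, by extending waits by at most one slot. Once the cascade is found clear, probe in every such slot. For $k\ge2$, the $k$-th probe is GOOD with probability tending to $\Psi_k(2p)$. ∎

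**Remark.** On a divisible channel, the number of probes needed to find a GOOD slot stochastically dominates $1+\mathrm{Poisson}(\ell)$. More generally, suppose that the gain of a reversible channel has a continuous law. Measure the rarity of a gain by minus the logarithm of its upper tail probability. Applying (a) to every tail set shows that the mean rarity at the $k$-th probe is at most $k+\ln2$. In this sense a probe is worth at most one nat, however many bits the sensor returns.

### B. General Case

We now turn to the long-term throughput.

**Theorem 2.** *Let $\kappa\ge2$. For every reversible channel, arrival process, policy and integer $j\ge0$,*
$$\eta\le\max\left\{R_1,\Big(1-\frac{j}{\kappa+1}\Big)R_2\right\}+j(\kappa+1)\Psi_{j+1}(2p)R_2.\tag{3}$$
*Let $\eta^*(p)$ be the supremum of $\eta$ over reversible channels with $\nu(G)=p$, arrival processes and policies. There is an absolute constant $C$ such that*
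$$-\frac{3\mathcal E_T}{B}R_2\ \le\ \eta^*(p)-\max\left\{R_1,\Big(1-\frac{\mathcal E_S}{B}\ln\frac1p\Big)R_2\right\}\ \le\ CR_2\sqrt{\frac{\ln\kappa}{\kappa}}.\tag{4}$$
*The lower bound is obtained with cascades, causal policies and Bernoulli$(q)$ arrivals with $q\to0$.*

*Proof.* Condition on $\mathcal A$, and divide the first $n$ slots into windows. A window closes with the first slot by the end of which at least $\mathcal E_S$ energy has arrived in it. There are at most $1+\sum_{t<n}E_t/\mathcal E_S$ windows, and the energy $W$ spent in a window is at most $(\kappa+1)\mathcal E_S$.

The window boundaries are independent of the channel, so the state just before a window has law $\nu$. Call a window *early* if one of its first $j$ probes is GOOD. By (1) and Lemma 2, this has probability at most
$$\sum_{i=1}^j\nu(f_i)\le j\Psi_{j+1}(2p).$$
An early window delivers at most $(\kappa+1)\mathcal E_SR_2/\mathcal E_T$ bits.

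Consider a window that is not early. If it has no GOOD probe, it delivers at most $WR_1/\mathcal E_T$ bits. Otherwise it has at least $j$ BAD probes, each of which spends at least $\mathcal E_S$ on sensing or on a failed transmission. The number of bits it delivers is then at most
$$(W-j\mathcal E_S)\frac{R_2}{\mathcal E_T}\le W\Big(1-\frac j{\kappa+1}\Big)\frac{R_2}{\mathcal E_T}.$$
The values of $W$ sum to at most $B+\sum_{t<n}E_t$. Taking expectations, dividing by $n$ and letting $n\to\infty$ proves (3).

Put $y=\min\{\ell-\ln2,\kappa\}$ and $j=\max\{0,\lfloor y-3\sqrt{\kappa\ln\kappa}\rfloor\}$. If $j\ge1$, the bound $\Pr[\mathrm{Poisson}(y)\le y-x]\le e^{-x^2/(2y)}$ gives $\Psi_{j+1}(2p)\le\kappa^{-4}$. Thus the last term of (3) is $O(R_2\kappa^{-2})$. Also,
$$1-\frac j{\kappa+1}\le\Big(1-\frac\ell\kappa\Big)^++O\Big(\sqrt{\tfrac{\ln\kappa}{\kappa}}\Big),$$
which proves the upper bound in (4).

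For the lower bound, use Bernoulli$(q)$ arrivals. Taking action $L$ after every arrival gives $\eta=R_1$.

Next, use a cascade and repeat the following cycle. Defer until $\lceil B/\mathcal E_T\rceil$ arrivals have occurred, so that the battery is full. Run the search with action $O$ for as long as this charge lasts. After a success, take action $H$ in consecutive slots until less than $\mathcal E_T$ of the charge remains. Pad this burst to a fixed length $t_0$, which does not depend on $q$.

The starting times of the bursts depend only on the arrivals, so each burst starts in the stationary state. Each spends at least $(B-(F+1)\mathcal E_S-\mathcal E_T)^+$ on data. By Lemma 3 and Jensen's inequality, for any $\varepsilon>0$ we can choose the cascade so that the expected number of bits per burst satisfies
$$v\ge(B-\ell\mathcal E_S-2\mathcal E_T)\frac{R_2}{\mathcal E_T}-\varepsilon.$$
The throughput is $v/(\lceil B/\mathcal E_T\rceil/q+t_0)$, and $\mu=q\mathcal E_T$. Letting $q\to0$ and then $\varepsilon\to0$ yields
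$$\eta^*(p)\ge\frac{(B-\ell\mathcal E_S-2\mathcal E_T)^+}{B+\mathcal E_T}R_2\ge\Big(1-\frac\ell\kappa-\frac{3\mathcal E_T}B\Big)R_2.\qquad∎$$

Let $B/\mathcal E_T\to\infty$ with $\ell/\kappa\to\alpha$. By Theorem 2, some reversible channel allows a non-vanishing gain over plain low-rate transmission if and only if $\alpha<1-R_1/R_2$.

**Remark.** Reversibility cannot be dropped. Let $X_{t+1}=X_t+1 \pmod n$ and $G=\{0\}$. One probe reveals all future GOOD slots. Hence $\eta\to R_2$ as $q\to0$, for every $B\ge\mathcal E_T$ and every $p=1/n$.

### C. Special Case: $R_1=0$ and a Fixed Battery

When $\ell$ is much larger than $\kappa$, the main term in (4) is zero. We now find the order of the throughput in this regime. Let
$$K=1+\lfloor(B-\mathcal E_T)/\mathcal E_S\rfloor.$$
This is the largest number of probes that one charge supports if the last includes a transmission.

A transmitter that foresees an energy arrival can probe just before it, and so gain an extra probe. A causal transmitter usually holds only an older observation when the energy arrives. The next lemma bounds the value of such an observation.

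**Lemma 4.** *Let the channel be reversible, with $\ell\ge1$. If $0\le f\le1$, $\nu(f)\ge p$, and $m,n$ are integers with $2/p\le m<n$, then*
$$\nu\Big(\max_{m<t\le n}P^tf\Big)\le12\sqrt\ell\,\Big(1+\ln\frac nm\Big)\nu(f).$$

*Proof.* See Appendix D. ∎

For Bernoulli$(q)$ arrivals, define
$$\Phi_{\rm off}(p)=\limsup_{q\to0}\ \sup\frac{\mathcal T}{qR_2},$$
where the supremum is over reversible channels with $\nu(G)=p$ and all policies. Define $\Phi_{\rm on}(p)$ in the same way with causal policies.

**Theorem 3.** *Let $R_1=0$. There are constants $c,C,p_0>0$, depending only on $B,\mathcal E_T,\mathcal E_S$, such that for $p<p_0$,*
$$c\,p\,\ell^{K}\le\Phi_{\rm off}(p)\le C\,p\,\ell^{K},\tag{5}$$
$$c\,p\,\ell^{K-1/2}\le\Phi_{\rm on}(p)\le C\,p\,\ell^{K-1/2}\ln\ell.\tag{6}$$

*Proof.* We may assume $\ell\ge3$. Implied constants depend only on $B,\mathcal E_T,\mathcal E_S$. Lemma 2 gives
$$\nu(f_j)\le2e\,p\,\ell^j.\tag{7}$$

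An *epoch* starts in slot $s$ if $E_{s-1}>0$, and lasts until the next epoch starts. At most $B$ energy is spent in an epoch. It therefore contains at most $\kappa$ probes, and only its first $K$ probes can deliver data. Call an epoch *successful* if it delivers data. It then delivers at most $\kappa R_2$ bits, so it suffices to bound the rate of successful epochs. The slots before the first epoch do not affect the throughput.

*Upper bound in (5).* Epochs start at rate $q$. By (1), each is successful with conditional probability at most $\sum_{j=1}^K\nu(f_j)=O(p\ell^K)$ given $\mathcal A$.

*Lower bound in (5).* Choose a cascade on which $K+1$ probes succeed with probability at least $\Psi_{K+1}(p)/2\ge p\ell^K/(2K!)$. Wait for $\lceil B/\mathcal E_T\rceil$ arrivals, and start the search in the slot at whose end the next arrival occurs. That arrival repays the first probe, so $K+1$ probes are available. On success, send $(1-\tau)R_2$ bits in the same slot. Pad the search to a fixed length and repeat. As $q\to0$, searches start at a rate of order $q$, each in the stationary state.

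*Upper bound in (6).* Put $m=\lceil1/(q\ell^{\kappa+1})\rceil$ and $n=\lceil\ell/q\rceil$, and take $q$ small enough that $m\ge2/p$. A successful epoch starting at $s$ falls into at least one of three cases.

*1) The epoch is longer than $n$ slots.* Such epochs start at rate $q(1-q)^n\le qe^{-\ell}$. The successful ones therefore have rate $O(qp\ell^Ke^{-\ell})=O(qp)$.

*2) The epoch has at most $n$ slots, and there is no probe in slots $s-m,\dots,s-1$.* The first probe after slot $s-m-1$ then occurs at a lag in $(m,m+n]$. This probe or one of the next $K-1$ is GOOD. Condition on $\mathcal F_{s-m-1}$ and apply (1), Lemma 4 and (7). The rate of this case is at most
$$q\sum_{j=0}^{K-1}\nu\Big(\max_{m<t\le m+n}P^tf_j\Big)=O(qp\ell^{K-1/2}\ln\ell).$$

*3) There is a probe in slots $s-m,\dots,s-1$.* Call a probe at time $\sigma$ *lucky* if one of $E_\sigma,\dots,E_{\sigma+m-1}$ is positive and one of the next $K$ probes is GOOD. The last probe before $s$ is lucky, and distinct successful epochs give distinct lucky probes.

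Given $\mathcal F_\sigma$, the second requirement has probability at most $\sum_{j=1}^Kf_j(X_\sigma)$. The first requirement is $\mathcal F_\sigma$-measurable and has probability at most $mq$. By causality, it is independent of $X_\sigma$ and of the earlier arrivals. Apply this to the $i$-th probe from the start of an epoch, use (1), and sum over $i\le\kappa$. The rate of lucky probes is at most
$$q\cdot mq\sum_{1\le i\le\kappa}\sum_{j=1}^K\nu(f_{i+j})=O(qp\ell^{K-1}).$$

Adding the three cases proves the upper bound.

*Lower bound in (6).* Let $d_0=\lfloor\ell\rfloor$. Take $d_0$ independent *slow bits*, each redrawn uniformly with probability $q$ per slot. Take also an independent cascade that is clear with probability $p'=2^{d_0}p$, so that $\ln(1/p')\ge0.3\ell$. Choose it, independently of $q$, so that $K$ probes succeed with probability at least $\Psi_K(p')/2$. A slot is GOOD if the cascade is clear and all slow bits equal 1. This channel is reversible, with $\nu(G)=p$.

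Let $n_0=\lceil1/q\rceil$, and use frames of $4n_0$ slots. Call a block of $n_0$ slots *charging* if it contains at least $\lceil B/\mathcal E_T\rceil$ arrivals. The probability of this event is bounded below as $q\to0$.

In each frame, defer for $n_0$ slots. If this block is charging, sense once, and let $j$ be the number of slow bits equal to 0. If $d_0/3\le j\le2d_0/5$, wait
$$t_j=\lceil-q^{-1}\ln(1-2j/d_0)\rceil$$
slots. For small $q$ we have $n_0<t_j<2n_0$. If the $n_0$ slots following the probe are charging, then at the end of the wait run the search on the cascade with $K$ probes, transmitting on success. In all other cases, defer until the frame ends.

Each slow bit differs from its observed value after $t_j$ slots with probability $\frac12(1-(1-q)^{t_j})$, which tends to $j/d_0$. The probability of observing $j$ zeros, and then having all ones throughout the search, therefore tends to
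$$2^{-d_0}\binom{d_0}{j}\Big(\frac j{d_0}\Big)^j\Big(1-\frac j{d_0}\Big)^{d_0-j}.$$
By Stirling's formula this is $\Omega(2^{-d_0}/\sqrt{d_0})$, and there are $\Omega(d_0)$ admissible values of $j$. The start of the search is independent of the cascade. Hence, for small $q$, a frame succeeds with probability
$$\Omega\big(2^{-d_0}\sqrt{d_0}\,\Psi_K(p')\big)=\Omega(p\ell^{K-1/2}).$$
Frames occur at a rate of order $q$, which completes the proof. ∎

In this regime, not knowing when energy will arrive costs half a probe in the exponent.

### D. Rayleigh Fading with Power Control

We now replace the two rates by a continuous model. The gain $\gamma(X_t)$ is exponential with mean one. A probe is a pilot that costs $\mathcal E_S$, carries no data, and reveals $X_t$. In any slot, the transmitter may spend data energy $w_t\ge0$ to deliver $\ln(1+w_t\gamma(X_t))$ nats. Data transmissions reveal nothing about the channel. Without probes $\mathcal T/\mu\le1$, so $\mathcal T/\mu$ measures the opportunistic gain.

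**Theorem 4.** *In this model, for $\kappa\ge2$, the supremum of $\mathcal T/\mu$ over reversible channels, arrival processes and policies is $\kappa/4+O(\sqrt{\kappa\ln\kappa})$.*

*Proof.* Use the windows from the proof of Theorem 2. For $0\le j\le\kappa+1$, let *stage* $j$ consist of the slots of a window by which exactly $j$ of its probes have been made. Given $\mathcal A$, the data energies of stage $j$ are determined at the $j$-th probe, or before the window if $j=0$. Their sum is at most $(\kappa+1)\mathcal E_S$.

Take $G=\{\gamma>y\}$. By (1), (2) and Lemma 2, the expected data energy sent in $G$ during stage $j$ is at most
$$(\kappa+1)\mathcal E_S\,\nu(f_j+f_{j+1})\le2(\kappa+1)\mathcal E_S\Pr[\Gamma_{j+2}+\ln2\ge y],$$
where $\Gamma_i$ is a sum of $i$ independent unit exponentials. Let $\Delta=C\sqrt{\kappa\ln\kappa}$ with $C$ a large absolute constant. Integrate over $y>j+\Delta$, using $\Pr[\Gamma_i\ge i+x]\le e^{-x^2/(2i+2x)}$, and sum over $j$. This gives
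$$\mathbb E\sum_j\ \sum_{t\in\text{stage }j}w_t\big(\gamma(X_t)-j-\Delta\big)^+=O(\mathcal E_S).$$

Since $\ln(1+x)\le x$, a window with $J$ probes and data energy $w$ delivers at most $w(J+\Delta)$ nats apart from this excess. With $W=w+J\mathcal E_S$, we have
$$wJ\le\frac{W^2}{4\mathcal E_S}\le\frac{\kappa+1}4W.$$
Summing over windows gives $\mathcal T/\mu\le(\kappa+1)/4+\Delta+O(1)$.

For the lower bound, put $y=\kappa/2$ and take a cascade with $p=e^{-y}$. Adjoin an independent i.i.d. uniform component. Use it to draw the gain from the exponential law conditioned on $(y,\infty)$ when the cascade is clear, and on $[0,y]$ otherwise. The resulting channel is reversible with an exponential gain.

Use the cycles of Theorem 2, with arrivals of size $\mathcal E_S$ and probability $q$, waiting for $\lceil\kappa\rceil$ arrivals per cycle. After a successful search, spread the remaining charge evenly over $n$ slots. Let $q\to0$, $N\to\infty$, $d\to\infty$ and $n\to\infty$, in this order. By Lemma 3, the supremum of $\mathcal T/\mu$ is at least $y(\kappa-y-1)/(\kappa+1)=\kappa/4-O(1)$. ∎

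## V. Numerical Results

The table evaluates Theorem 1 at $p=10^{-3}$, giving the best probability that the $k$-th probe is GOOD. For comparison, on a positively correlated Gilbert-Elliott channel the probability of a GOOD slot stays at most $p$ until one is observed. The success probability there is at most $kp$.

| Channel class | $k=2$ | $k=4$ | $k=6$ | $k=8$ | $k=10$ |
|---|---|---|---|---|---|
| Positively correlated two-state (upper bound) | 0.002 | 0.004 | 0.006 | 0.008 | 0.010 |
| Divisible (supremum) | 0.008 | 0.087 | 0.313 | 0.612 | 0.840 |
| Reversible (supremum) | 0.014 | 0.133 | 0.412 | 0.714 | 0.901 |

Such a two-state channel needs of order $1/p$ probes, whereas memory on many time scales reduces this to about $\ln(1/p)$. A two-state model can therefore greatly understate the value of sensing.

## VI. Conclusions

We determined the largest benefit that channel memory can offer to an EH transmitter that pays for sensing, over all reversible Markov channels. A probe is worth at most one nat of channel rarity, and cascades of Gilbert-Elliott channels approach this limit. This yields asymptotically sharp throughput formulas for large batteries, and exact exponents for a fixed battery when $R_1=0$ and harvesting is slow.

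The bounds in (6) differ by a factor of $\ln\ln(1/p)$, which we have not removed. Our lower bounds require slow harvesting, and the best throughput at a fixed harvesting rate remains open. Fading processes that are not functions of a reversible Markov chain, such as those with an oscillating Doppler autocorrelation, are not covered.

## Appendix A: Proof of Lemma 1

For bounded $f\ge0$ and $u\in(0,1]$, let
$$\bar f(u)=\inf_\lambda\Big\{\lambda+\frac1u\nu\big((f-\lambda)^+\big)\Big\}.$$
This is the mean of the largest fraction $u$ of the values of $f$. It is non-increasing in $u$, and $\bar f(1)=\nu(f)$.

Let $Y_0,Y_1,\dots$ be the stationary chain with kernel $Q$, and put $Z_n=Q^nf(Y_n)$. By reversibility,
$$Z_n=\mathbb E[f(Y_0)\mid Y_n,Y_{n+1},\dots],$$
so $(Z_n)$ is a reverse martingale. Also, $\mathbb E[Z_n\mid Y_0]=Q^{2n}f(Y_0)$. This is Rota's representation [8]. With $Z^*=\sup_nZ_n$, it gives $S_Qf(Y_0)\le\mathbb E[Z^*\mid Y_0]$.

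Doob's inequality for $(Z_n-\lambda)^+$ gives
$$\Pr[Z^*>y]\le\frac{\nu((f-\lambda)^+)}{y-\lambda},\qquad\lambda<y.$$
If $y>\bar f(u)$, some $\lambda$ makes the right side at most $u$. Hence $\Pr[Z^*>\bar f(u)]\le u$. That is, $Z^*$ is stochastically dominated by $\bar f(U)$ with $U$ uniform, as in [10]. By Jensen's inequality,
$$\nu\big((S_Qf-\lambda)^+\big)\le\mathbb E(Z^*-\lambda)^+\le\int_0^1(\bar f(v)-\lambda)^+dv.$$
Choosing $\lambda=\bar f(u)$, we obtain
$$\overline{S_Qf}(u)\le\frac1u\int_0^u\bar f(v)\,dv=\mathbb E\,\bar f(uU).\tag{8}$$

Taking $\lambda=1$ and $\lambda=0$ in the definition shows that $\bar g(u)\le\min\{1,x/u\}=\Pr[uU\le x]$. Applying (8) $k-1$ times gives
$$\overline{S_Q^{k-1}g}(u)\le\Pr[uU_1\cdots U_k\le x].$$
Setting $u=1$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Since $f_j\ge Pf_{j-1}$, we have $\nu(f_j)\ge p$. The upper bound is immediate for $j=0$.

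Let $g_0=\max\{\mathbf 1_G,P\mathbf 1_G\}$ and $g_j=S_P^jg_0$. We claim that
$$f_j\le g_j\quad\text{and}\quad f_j\le Pg_j\qquad(j\ge1).\tag{9}$$
By definition, $g_j\ge P^{t'}g_{j-1}$ for every even $t'\ge0$. Consequently, $Pg_j\ge P^{t'}g_{j-1}$ for every odd $t'\ge1$. It thus suffices to find, for each $t\ge1$, one even and one odd $t'\ge0$ with
$$P^tf_{j-1}\le P^{t'}g_{j-1}.$$
For $j=1$, both $t'=t$ and $t'=t-1$ work, by the definition of $g_0$. For $j>1$, both $t'=t$ and $t'=t+1$ work, by (9) for $j-1$. This proves (9).

Finally, $0\le g_0\le1$ and $\nu(g_0)\le2p$. Lemma 1 with $Q=P$ gives $\nu(f_j)\le\nu(g_j)\le\Psi_{j+1}(2p)$. ∎

## Appendix C: Proof of Lemma 3

Replacing each $r_i$ by $1-\sqrt{1-r_i}$ gives a reversible kernel whose square is $P$. Hence the cascade is divisible.

Consider a wait of $N/r_i$ or $N/r_i+1$ slots. Components with index below $i$ are redrawn with probability at most $r_i/N^2$ per slot. The probability that any of them is redrawn during the wait is thus at most $2d/N$. The probability that some component with index at least $i$ is not redrawn is at most $de^{-N}$.

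These two events depend only on the redrawing times. If neither occurs, then at the next probe components $1,\dots,i-1$ are still clear, and components $i,\dots,d$ are fresh independent draws.

As $N\to\infty$, any fixed number of steps of the search therefore converges in total variation to the following procedure. Draw component 1 until it is clear, then component 2, and so on, counting one unsuccessful probe for each blocked draw. In this procedure $F$ is a sum of $d$ independent geometric variables. With $\theta=e^{-\ell/d}$ and $0\le z\le1$,
$$\mathbb E z^F=\Big(\frac{\theta}{1-(1-\theta)z}\Big)^d\longrightarrow e^{\ell(z-1)}\qquad(d\to\infty).$$
This is the generating function of $\mathrm{Poisson}(\ell)$.

Lastly, the probability of any redraw in the $n$ slots after a probe is at most $nd/N^2$, which tends to zero. ∎

## Appendix D: Proof of Lemma 4

Let $A=P^2$, a self-adjoint operator on $L^2(\nu)$ with spectrum in $[0,1]$. Let $h$ be either $f/\nu(f)$ or $Pf/\nu(f)$. Then $\nu(h)=1$ and $0\le h\le1/p$, so $\mathrm{Ent}(h):=\nu(h\ln h)$ lies in $[0,\ell]$. We first prove that
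$$\nu\big((A^{s+1}h-A^sh)^+\big)\le\frac{5\sqrt\ell}s\qquad\text{for integers }s\ge1/p.\tag{10}$$

Let $\varphi$ be the indicator of $\{A^{s+1}h>A^sh\}$, and let $\delta$ be the left side of (10). Write $\varphi_a=A^a\varphi$ and $h_b=A^bh$. Let $X,Y,X'$ be three consecutive channel states. Given $Y$, the states $X$ and $X'$ are i.i.d. with law $P(Y,\cdot)$. Whenever $a+b=s$,
$$-\delta=\langle\varphi_a,(I-A)h_b\rangle=\tfrac12\mathbb E\big[(\varphi_a(X)-\varphi_a(X'))(h_b(X)-h_b(X'))\big].$$
Factor $h_b(X)-h_b(X')$ as a difference of squares. The Cauchy–Schwarz inequality, the bound $(\sqrt x+\sqrt y)^2\le2(x+y)$, and symmetry give $\delta^2\le\alpha_a\beta_b$, where
$$\alpha_a=\mathbb E\big[h_b(X)(\varphi_a(X')-\varphi_a(X))^2\big],\qquad\beta_b=\mathbb E\big(\sqrt{h_b(X)}-\sqrt{h_b(X')}\big)^2.$$
We sum over $\lceil s/2\rceil\le a\le s$, with $b=s-a$.

For the second factor, use $(\sqrt x-\sqrt y)^2\le x\ln(x/y)-x+y$ and the fact that $P$ does not increase $\mathrm{Ent}$:
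$$\beta_b=2\,\mathbb E\,\mathrm{Var}\big(\sqrt{h_b(X)}\mid Y\big)\le2\,\mathbb E\big(\sqrt{h_b(X)}-\sqrt{Ph_b(Y)}\big)^2\le2\big(\mathrm{Ent}(h_b)-\mathrm{Ent}(h_{b+1})\big).$$
Hence $\sum\beta_b\le2\ell$.

For the first factor, put $c_a=\langle h_{s+1-a},\varphi_a^2\rangle\in[0,1]$. Expanding the square gives
$$\alpha_a=c_a-c_{a+1}+\langle h_b,(\varphi_{a+1}-\varphi_a)^2\rangle.$$
Since $x^a(1-x)\le1/(a+1)$ on $[0,1]$, the spectral theorem bounds the last term by $1/(p(a+1)^2)$. Hence $\sum\alpha_a\le1+2/(ps)\le3$.

There are at least $s/2$ values of $a$. A second use of Cauchy–Schwarz gives $s\delta/2\le\sqrt{6\ell}$, which proves (10).

Every $t\in(m,n]$ equals $2s$ or $2s+1$ for an integer $s\in[m/2,n/2]$, and then $s\ge1/p$. A maximum is at most the first term plus the sum of the positive increments. Thus (10) gives
$$\nu\Big(\max_{m/2\le s\le n/2}A^sh\Big)\le1+5\sqrt\ell\Big(1+\ln\frac nm\Big).$$
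Adding this bound for the two choices of $h$ and multiplying by $\nu(f)$ proves the lemma. ∎
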